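\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

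\title{Optimal almost sure rates of drift estimation\\
for discretely sampled SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\textsc{Abstract}: We determine how fast the drift coefficient of a
fractional stochastic heat equation, with additive noise and zero initial value,
can be estimated with probability one. One trajectory is sampled with step $T/M$
on a fixed interval $[0,T]$, and $M\to\infty$. Let $\alpha=d/(2\beta)$, where $d$
is the dimension and $\beta$ the power of the Laplacian. Either the noise
intensity is known and asymptotically $cM^\alpha$ Fourier modes are measured, or
it is unknown and at least $M^{\alpha'}$ modes, possibly all, are measured for
some $\alpha'>\alpha$. The best almost sure error is of order
$M^{-(1+\alpha)/2}$ times $(\log M)^{(1+\alpha)/4}(\log\log M)^{(1-\alpha)/4}$ if
$d<2\beta$, times $(\log M/\log\log M)^{1/2}$ if $d=2\beta$, and times
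$(\log M)^{1/2}$ if $d>2\beta$. We also find the exact constant. No estimator
improves on it outside a Lebesgue null set of parameters, and an explicit
estimator achieves the bound at every parameter. With known noise intensity, the
exact maximum likelihood estimator misses the rate if $d\le2\beta$ and the
constant if $d>2\beta$. The optimal rate and constant carry over to non-exploding
reaction-diffusion equations on an interval, with space-time white noise and
smooth initial value, observed at $M^{\alpha'}$ or more equally spaced points in
space, $\alpha'>1/2$.

\smallskip
\noindent\textsc{Keywords}: fractional stochastic heat equation, drift
estimation, discrete sampling, almost sure lower bound, law of the iterated
logarithm, aliasing.

\smallskip
\noindent\textsc{MSC2020}: 60H15, 62M05, 62F12, 60F15.\par}

\section{Introduction}

The drift of a parabolic stochastic partial differential equation (SPDE), unlike
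that of an ordinary diffusion, can be identified from one trajectory on a bounded
time interval. Much of the statistical theory follows the spectral approach of
\cite{HR95}, in which $N$ Fourier modes are recorded continuously; see the
surveys \cite{Lot09,Cia18}. Likelihood methods for discrete times go back to
\cite{PR97,Mar03}, and sampling in the physical domain is studied in
\cite{CH20,BT20,HT21}. Our starting point is the paper of Cialenco,
Delgado-Vences and Kim \cite{CDVK20}, where $N$ modes of a fractional heat
equation are measured at the times $iT/M$. Their consistency result for the
continuous time maximum likelihood estimator (MLE) is almost sure, while their
results for the discretized MLE are in probability and in law. The lower bounds
in \cite{HT21,ATW24,PR25} also concern one sample size at a time. The closest is
due to Hildebrandt and Trabs \cite{HT21}: for the heat equation on an interval,
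with unknown drift and noise intensity and a fine spatial grid, the minimax rate
is $M^{-3/4}$.

We are not aware of a sharp result on the error along a fixed trajectory. For a
growing i.i.d.\ sample, the price of an almost sure bound is an iterated
logarithm, and it cannot be avoided \cite{Far64,KG20,DH24}. That does not settle
the present problem, because the grids $\{iT/M\}$ are not nested. It is classical
that non-nested partitions can cost a full logarithm in the almost sure
convergence of quadratic variations \cite{Dud73,FdlV74}. One might therefore
expect either an iterated or a single logarithm. For the usual heat equation in
dimensions one and two, neither is correct.

\smallskip\noindent
\textbf{The purpose of this paper} is to find the best almost sure statement that
any estimator can satisfy in the discrete sampling model of \cite{CDVK20}. We fix
$T$ and write $\alpha=d/(2\beta)$. We consider two schemes: known noise intensity
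with $N\simeq cM^\alpha$, and unknown noise intensity with
$M^{\alpha'}\le N\le\infty$ for some $\alpha'>\alpha$. The equation, which starts
from zero, and the rate $r_M$ with its constant are given in
Section~\ref{sec:setup}. We prove the following.
\begin{enumerate}[$\rhd$]
\item In Section~\ref{sec:lower} we show that every sequence of estimators
satisfies $\limsup_M|\widehat\theta_M-\theta|/(\theta r_M)\ge1$ with probability
one, for Lebesgue almost every value of the drift $\theta$. The order of $r_M$
changes at $d=2\beta$.
\item In Section~\ref{sec:upper} we construct an estimator for which this limit
superior is at most one for every $\theta$. We also compute the almost sure error
of the exact MLE, which in the second scheme is given the ratio of the noise
variance to the drift. The MLE is never optimal, and for $d\le2\beta$ it loses an
unbounded factor.
\item In Section~\ref{sec:physical} we treat non-exploding reaction-diffusion
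equations on $(0,\pi)$ with space-time white noise of unknown intensity and
initial value in $H^2\cap H_0^1$. They are observed at $M^{\alpha'}$ or more
equally spaced points, $\alpha'>1/2$. The optimal error, in the same sense, is
\[
1.786\ldots\times\theta^{5/4}\,T^{1/4}\,M^{-3/4}(\log M)^{3/8}(\log\log M)^{1/8}.
\]
\end{enumerate}
For the lower bound we perturb the noise so that, on the $M$-th grid, the
solution has exactly the law belonging to another drift. When $M$ is chosen at
random, this perturbation is asymptotically undetectable even from the continuous
path. The general tools are borrowed: mixtures of likelihood ratios from
detection theory \cite{IS03}, fractional moments as in \cite{KP76}, and a shift
of the parameter under an integral as in \cite{ZZ69}. The estimator is a Le~Cam
one-step correction with a weighted Whittle score. The way its weights pair with
the least favorable perturbation resembles optimal recovery \cite{Don94}. The
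appendices contain the proofs of the technical lemmas and the Gaussian facts that
we use.

\smallskip\noindent
\textbf{Open problems and future work.} We do not treat $T\to\infty$, which is
allowed in \cite{CDVK20}. Our proofs use a single Fourier basis on $[0,T]$ for
all the grids. We also leave open irregular sampling times, and spatial grids
with $O(\sqrt M)$ points, where aliasing in space is no longer negligible.

\section{Setup of the problem and preliminary results}\label{sec:setup}

Let $G\subset\bR^d$ be a smooth bounded domain. Denote by $h_k$ orthonormal
eigenfunctions of the Dirichlet Laplacian $-\boldsymbol\Delta$ on $G$, with
eigenvalues $\lambda_1^2\le\lambda_2^2\le\cdots$. We use a weak form of Weyl's
law with remainder \cite{See80}: with $\varpi=\lim_k\lambda_k^2k^{-2/d}$,
\begin{equation}\label{eq:weyl}
\#\{k:\lambda_k\le y\}=\varpi^{-d/2}y^d+O(y^{d-1/2}),\qquad y>0 .
\end{equation}
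Given independent Brownian motions $w_k$, consider
\begin{equation}\label{eq:spde}
\dif U+\theta(-\boldsymbol\Delta)^\beta U\dif t
=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\dif w_k(t),
\qquad t\in[0,T],\quad U(0)=0 .
\end{equation}
Here $\theta,\sigma>0$, while $\beta>0$, $\gamma\ge0$ and $T$ are fixed and
known. Put $\mu_k=\lambda_k^{2\beta}$. The rescaled modes
$X_k=\lambda_k^\gamma(U,h_k)$ solve
\[
\dif X_k=-\theta\mu_kX_k\dif t+\sigma\dif w_k,\qquad X_k(0)=0,
\]
and we understand \eqref{eq:spde} in this sense. An \emph{estimator}
$\widehat\theta_M$ is a measurable function of
\begin{equation}\label{eq:data}
X_k(t_i),\qquad t_i=iT/M,\quad 0\le i\le M,\quad k\le N=N_M .
\end{equation}
The trajectory is the same for all $M$. We write $a_M\simeq b_M$ if
$a_M/b_M\to1$, and set
\[
\alpha=\frac d{2\beta},\quad \nu=\frac{1+\alpha}2,\quad n=n_M=M^{1+\alpha},\quad
\ell_1=\log M,\quad \ell_2=\log\log M,\quad x_k=\frac{\theta\mu_kT}M .
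\]
We always work under one of two sampling schemes.
\begin{itemize}
\item[(S0)] $\sigma$ is known and $\mu_NT/M\to\kappa\in(0,\infty)$. We put
$\iota=0$.
\item[(S1)] $\sigma$ is unknown and $M^{\alpha'}\le N\le\infty$ for some
$\alpha'>\alpha$. We put $\iota=1$ and $\kappa=\infty$.
\end{itemize}
In both cases we write $\sigma^2=v\theta^\iota$ and fix $v$. The law of $X=(X_k)$
is denoted by $\bP_\theta$.

Constants $C,c>0$ may change from line to line. They are uniform for drift
parameters in compact subsets of $(0,\infty)$, and $M$ is always large. By
\eqref{eq:weyl}, $\sum_ke^{-cx_k}\le CM^\alpha$. Under (S0) the observed $x_k$
are bounded, and estimates involving $x$ are then asserted only for $x$ in a
bounded range.

\subsection{The optimal rate}

For $x>0$ and $z\in\bR$ let $\cL(x)=\coth x-1/x$ and
\[
P=\frac{\sinh x}{\cosh x-\cos z},\qquad
s=x\partial_x\log(x^{\iota-1}P),\qquad
q=\frac{2x}{(x^2+z^2)P},\qquad b=\frac{\cL(x)}P .
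\]
The function $P$ is the normalized spectral density of a sampled stationary mode,
and $s$ measures the sensitivity of the spectrum to $\log\theta$. We will see
that $b$ is the share of variance due to aliasing. Let $\langle g\rangle$ be the
mean of $g(x,\cdot)$ over $[-\pi,\pi]$, and define
\[
\Upsilon=\frac{\varpi^{-d/2}}{2(\theta T)^\alpha},\qquad
\Xi=\int_{-\pi/2}^{\pi/2}(\iota-2\cos^2t)^2\cos^{\alpha-1}t\dif t,\qquad
H_i=\int_0^{\theta\kappa}\langle s^2b^i\rangle\,\alpha x^{\alpha-1}\dif x .
\]
The rate $r_M=r_M(\theta)$, a constant $H$ and a tuning sequence $\eta_M$ are
given by
\begin{equation}\label{eq:rate}
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c|c}
 & H & r_M^2 & \eta_M\\ \hline
d<2\beta & \dfrac{\alpha\,6^\nu\,\Xi}{4\sin\pi\nu}
 & \dfrac2{\Upsilon Hn}\Big(\dfrac{\ell_1}\nu\Big)^{\nu}
   \Big(\dfrac{\ell_2}{1-\nu}\Big)^{1-\nu}
 & \dfrac{(1-\nu)\ell_1}{\nu\ell_2}\\
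d=2\beta & \dfrac{3\,\Xi}{2\pi} & \dfrac{2\ell_1}{\Upsilon Hn\ell_2}
 & \ell_1\ell_2^{-3/2}\\
d>2\beta & H_{-1} & \dfrac{2\ell_1}{\Upsilon Hn} & \ell_1\ell_2^{-3/2}
\end{array}
\end{equation}
From now on $\eta$ is either $\eta_M$ or, when we study the MLE, zero. We put
\[
\phi=\frac s{1+\eta b}.
\]
The lemmas of this section are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:elem}
We have
\begin{equation}\label{eq:q}
\sum_{l\in\bZ}q(x,z+2\pi l)=1,\qquad\sum_{l\in\bZ}q(x,z+2\pi l)^2=1-b(x,z).
\end{equation}
Moreover $q\le C(1+x)/z^2$, and $b\ge c\min(1,x^2+z^2)$ for $|z|\le\pi$.
Uniformly in $\eta\ge0$ and $z\in\bR$,
\begin{align}
|(x\partial_x)^i\phi|&\le Ce^{-x/2},\qquad i=0,1,2,\label{eq:phi}\\
|(x\partial_x+z\partial_z)(\phi q)|+|\eta\partial_\eta(\phi q)|
&\le\frac{Ce^{-x/2}}{(1+|z|)(1+\eta b)} .\label{eq:phiq}
\end{align}
\end{lemma}

In particular, $H_0$ and $H_1$ are finite, and so is $H_{-1}$ when $\alpha>1$.

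\subsection{Innovations and aliasing}

For a trial value $\vartheta>0$, define the innovation vector
$\xi_k^\vartheta\in\bR^M$ by
\[
\xi^\vartheta_{k,i}=
\frac{X_k(t_i)-e^{-y}X_k(t_{i-1})}
{\big(v\vartheta^{\iota-1}(1-e^{-2y})/(2\mu_k)\big)^{1/2}},
\qquad y=\frac{\vartheta\mu_kT}M .
\]
It is an invertible linear function of $(X_k(t_i))_{i=1}^M$. Under $\bP_\theta$
the vectors $\xi_k^\theta$ are independent and standard Gaussian.

Let $z_p=2\pi p/M$, $p\in\bZ$. For $g$ even and $2\pi$-periodic in $z$, let
$\sC_k[g]$ be the real symmetric circulant matrix with eigenvectors
$f_j=M^{-1/2}(e^{\mathrm ilz_j})_{l=1}^M$ and eigenvalues $g(x_k,z_j)$,
$1\le j\le M$. For symmetric matrices and operators, $\|S\|$ is the operator
norm, $(S,S')=\frac12\tr(SS')$ and $|S|^2=(S,S)$.

\begin{lemma}\label{lem:innov}
We have $\xi_k^\vartheta=\Gamma_k(\vartheta,\theta)\xi_k^\theta$ for a
deterministic triangular matrix with
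$\|(\vartheta\partial_\vartheta)^i\Gamma_k\|\le Ce^{-cx_k}$, $i=1,2,3$. For
$|\tau|\le1$, the covariance matrix of $\xi_k^\theta$ under
$\bP_{\theta e^\tau}$ is
\begin{equation}\label{eq:cov}
I+\tau\sC_k[s]+R_k(\tau),\qquad\text{where}\quad
|R_k(\tau)|\le C\big(|\tau|+\sqrt M\tau^2\big)e^{-cx_k}.
\end{equation}
\end{lemma}

The central statistic is the weighted score
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\frac12\sum_{k\le N}
\Big((\xi_k^\theta)^\top\sC_k[\phi]\,\xi_k^\theta-\tr\sC_k[\phi]\Big).
\end{equation}
To compare different grids, we express it through the noise, viewed as an
isonormal process on $\cH=\bigoplus_kL^2[0,T]$. Let $V_k:\bR^M\to\cH$ be the
isometry that sends the $i$-th coordinate vector to the normalized function
$e^{-\theta\mu_k(t_i-t)}\one_{(t_{i-1},t_i]}(t)$ in the $k$-th summand. The Wiener
integral of this function is $\xi^\theta_{k,i}$. Hence
\[
\Psi(\theta)=\bI(W_M),\qquad W_M=\sum_{k\le N}V_k\sC_k[\phi]V_k^*,
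\]
where $\bI(S)$ is the centered quadratic form of Appendix~\ref{app:chaos}, with
variance $|S|^2$.

Let $e_{k,p}=T^{-1/2}e^{2\pi\mathrm ipt/T}$, $p\in\bZ$, be the Fourier basis of
the complexified $k$-th summand. It does not depend on $M$. We split
\[
W_M=D_M+A_M
\]
into its diagonal and off-diagonal parts in this basis. With sums running over
the points $(x_k,z_j)$, $k\le N$, $1\le j\le M$, put
\[
B_1=\frac12\sum\phi^2(1-b),\qquad B_2=\frac12\sum\phi^2b,\qquad
J=\frac12\sum s\phi=B_1+(1+\eta)B_2 .
\]
Also let $B_0=n(1+\eta)^{-\min(\nu,3/2)}$. The next two lemmas show that the
aliasing parts $A_M$ of different grids are typically almost orthogonal, whereas
$D_M$ varies slowly with $M$.

\begin{lemma}\label{lem:alias}
The operators $D_M$ and $A_M$ are real and symmetric. Their operator norms are at
most $C$, and their trace norms are at most $Cn$. For $k\le N$,
\begin{equation}\label{eq:compress}
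V_k^*D_MV_k=\sC_k[\phi(1-b)],\qquad V_k^*A_MV_k=\sC_k[\phi b].
\end{equation}
Furthermore $|D_M|^2=B_1$, $|A_M|^2=B_2$, $(D_M,A_{M'})=0$, and
\begin{equation}\label{eq:gcd}
|(A_M,A_{M'})|\le C\big(n_Mn_{M'}\gcd(M,M')/M'\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sums}
The numbers $B_1$, $B_2$ and $J$ lie between $cn/\ell_1^2$ and $Cn$. If $\eta=0$,
then $J\simeq\Upsilon H_0n$ and $B_2\simeq\Upsilon H_1n$. If $\eta=\eta_M$, then
\begin{gather}
r_M^2B_1\le(2+o(1))\ell_2,\qquad r_M^2(1+\eta)^2B_2\simeq2\ell_1,
\label{eq:budget}\\
\sqrt{2\ell_2B_1}+\sqrt{2\ell_1B_2}\simeq r_MJ,\qquad \sqrt{B_0}=o(r_MJ).
\label{eq:match}
\end{gather}
For both choices of $\eta$, whenever $N_{M+1}=N_M$,
\begin{equation}\label{eq:slow}
|D_{M+1}-D_M|\le C\sqrt{B_0}/M .
\end{equation}
\end{lemma}

\begin{remark}
The following heuristic explains \eqref{eq:rate}; it is not used in the proofs.
Suppose we keep only the points with $x,|z|\le h\le1$. They carry information of
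order $nh^{1+\alpha}$, and there $b$ is of order $h^2$. The slowly varying part
costs $\ell_2$ and the aliasing part costs $\ell_1$, so the squared error is of
order $(\ell_2+h^2\ell_1)/(nh^{1+\alpha})$. For $\alpha>1$ the best choice is
$h=1$. For $\alpha<1$ it is $h^2\approx\ell_2/\ell_1$, which gives up all but a
vanishing fraction of the Fisher information.
\end{remark}

\section{Almost sure lower bound for arbitrary estimators}\label{sec:lower}

Fix $\eps\in(0,1/4)$. Let $m_j=\lceil\exp(j^{1+\eps})\rceil$ and
$\cM_j=\bN\cap[m_j,m_j+m_j^{1-\eps}]$. Let $\pi_K$ be the law of an integer $M$
obtained by choosing $j$ uniformly in $\{K+1,\dots,2K\}$ and then $M$ uniformly
in $\cM_j$. We first show that this randomization hides two perturbations at
once. The choice of $j$ hides the diagonal one, and the choice of $M$ within
$\cM_j$ hides the aliasing one.

\begin{proposition}\label{prop:hide}
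Fix $\theta$. Let $S_M=a_MD_M+\tilde a_MA_M+E_M$, with real numbers
$a_M,\tilde a_M$ and symmetric operators $E_M$ such that, for large $M$,
\begin{gather*}
a_M^2B_1\le2(1-3\eps)\ell_2,\qquad \tilde a_M^2B_2\le2(1-3\eps)\ell_1,\\
|a_M|+|\tilde a_M|\le\ell_1^2n^{-1/2},\qquad |E_M|\le M^{-1/4}.
\end{gather*}
Put $L_M=e^{\bI(S_M)}/\E e^{\bI(S_M)}$ and $\bar L_K=\sum_M\pi_K(M)L_M$. Then
$\E|\bar L_K-1|\to0$ as $K\to\infty$.
\end{proposition}

\begin{proof}
All estimates below hold for large $K$, uniformly over the support of $\pi_K$. On
this support $K\le\ell_1\le CK^2$ and $\ell_2\le(1+\eps)\log K+C$. Write
$\bar D_M=a_MD_M$ and $\bar A_M=\tilde a_MA_M$. For $M\in\cM_j$,
\begin{equation}\label{eq:sizes}
\tfrac{1+\eps}2|\bar D_M|^2\le(1-\eps)\log K,\qquad
\tfrac{1+\eps}2|\bar A_M|^2\le(1-\eps)\log m_j .
\end{equation}
The quantities $\|\bar D_M\|$, $\|\bar A_M\|$ and $|E_M|$ are at most $e^{-cK}$.
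Let $S$ be a linear combination of boundedly many of these operators, with
bounded coefficients. By \eqref{eq:mgf},
\begin{equation}\label{eq:gauss}
\E e^{\bI(S)}=\exp\big(\tfrac12|S|^2+o(1)\big),
\end{equation}
and the terms $E_M$ can be dropped from the right-hand side.

We need two orthogonality estimates. If $M\ne M'$ both lie in $\cM_j$, then
$\gcd(M,M')\le|M-M'|\le m_j^{1-\eps}$, and \eqref{eq:gcd} gives
\begin{equation}\label{eq:in}
|(\bar A_M,\bar A_{M'})|\le CK^8m_j^{-\eps/2}=o(1).
\end{equation}
If $M<M'$ lie in different blocks, then $M'/M\ge\frac14\exp(K^\eps)$. Using the
trace norm for $M$ and the operator norm for $M'$, we get
\begin{equation}\label{eq:out}
|(\bar D_M+\bar A_M,\bar D_{M'}+\bar A_{M'})|\le CK^8(n_M/n_{M'})^{1/2}=o(1).
\end{equation}

We now bound $\E\bar L_K^{1+\eps}=\sum_M\pi_K(M)\E[L_M\bar L_K^\eps]$. Fix
$M\in\cM_j$ and write $\bar L_K=\Sigma_0+\Sigma_1+\Sigma_2$. Here $\Sigma_0$ is
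the term of $M$ itself, $\Sigma_1$ collects the rest of $\cM_j$, and $\Sigma_2$
collects the other blocks. Then
$\bar L_K^\eps\le\Sigma_0^\eps+\Sigma_1^\eps+\Sigma_2^\eps$.

Since $\pi_K(M)\le K^{-1}m_j^{\eps-1}$, \eqref{eq:gauss} and \eqref{eq:sizes}
give
\[
\E[L_M\Sigma_0^\eps]=\pi_K(M)^\eps
\exp\Big(\tfrac{\eps(1+\eps)}2\big(|\bar D_M|^2+|\bar A_M|^2\big)+o(1)\Big)
\le2K^{-\eps^2}.
\]
For $\Sigma_1$, let $Z=\bI(\bar D_M)$. By H\"older's inequality,
\[
\E[L_M\Sigma_1^\eps]\le\big(\E[L_M\Sigma_1e^{-(1-\eps)Z}]\big)^\eps
\big(\E[L_Me^{\eps Z}]\big)^{1-\eps}.
\]
By \eqref{eq:gauss} and \eqref{eq:in}, for $M'\in\cM_j\setminus\{M\}$,
\begin{align*}
\log\E[L_ML_{M'}e^{-(1-\eps)Z}]
&=\tfrac{\eps^2-1}2|\bar D_M|^2+\eps(\bar D_M,\bar D_{M'})+o(1),\\
\log\E[L_Me^{\eps Z}]&=\big(\eps+\tfrac{\eps^2}2\big)|\bar D_M|^2+o(1).
\end{align*}
The block has mass $1/K$. With the Cauchy--Schwarz inequality and
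\eqref{eq:sizes}, we obtain
\[
\E[L_M\Sigma_1^\eps]\le K^{-\eps}\max_{M'\in\cM_j}
\exp\Big(\tfrac{\eps(1-\eps)}2|\bar D_M|^2+\eps^2(\bar D_M,\bar D_{M'})+o(1)\Big)
\le2K^{-\eps^2}.
\]
Finally, Jensen's inequality, \eqref{eq:gauss} and \eqref{eq:out} give
$\E[L_M\Sigma_2^\eps]\le(\E[L_M\Sigma_2])^\eps\le1+o(1)$.

Thus $\E\bar L_K^{1+\eps}\le1+o(1)$, while $\E\bar L_K=1$. The nonnegative
function $\psi(t)=t^{1+\eps}-1-(1+\eps)(t-1)$ therefore satisfies
$\E\psi(\bar L_K)\to0$. By strict convexity, $\psi(t)\ge c_\delta|t-1|$ whenever
$|t-1|\ge\delta>0$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:lower}
Assume \emph{(S0)} or \emph{(S1)}, fix $v>0$, and let $(\widehat\theta_M)$ be any
sequence of estimators, possibly depending on $v$. Then, for Lebesgue almost
every $\theta>0$,
\[
\limsup_{M\to\infty}\frac{|\widehat\theta_M-\theta|}{\theta\,r_M(\theta)}\ge1,
\qquad\bP_\theta\text{-almost surely}.
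\]
\end{theorem}

\begin{proof}
Take $\eta=\eta_M$. The rate $r_M(\theta)$ is a function of $M$ times a positive
continuous function of $\theta$. Hence $\bR$ is covered by countably many bounded
intervals $\cY$ such that
$\inf_{y\in\cY}r_M(e^y)\ge(1-\eps)\sup_{y\in\cY}r_M(e^y)$. Fix one of them, and
put $\delta_M=(1-2\eps)\inf_{y\in\cY}r_M(e^y)$.

\smallskip\noindent
\emph{Step 1: imitating another drift on one grid.} Fix $\theta=e^y$ with
$y\in\cY$, let $\tau=\pm\delta_M$, and define
\[
\tilde S_M=\tau D_M+\tau(1+\eta)A_M+\sum_{k\le N}V_kR_k(\tau)V_k^* .
\]
By \eqref{eq:compress} and the identity $\phi(1-b)+(1+\eta)\phi b=s$,
\begin{equation}\label{eq:imitate}
V_k^*(I+\tilde S_M)V_k=I+\tau\sC_k[s]+R_k(\tau),\qquad k\le N .
\end{equation}
Since $\tau^2\le C\ell_1/n$, the squared $|\cdot|$-norm of the last sum in
$\tilde S_M$ is at most $CM^\alpha(\tau^2+M\tau^4)\le C\ell_1^2/M$. Together with
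\eqref{eq:budget}, this gives $|\tilde S_M|^2\le C\ell_1$ and
$\|\tilde S_M\|\le C\ell_1^2M^{-1/2}$.

Set $S_M=I-(I+\tilde S_M)^{-1}$, so that
$|S_M-\tilde S_M|\le2\|\tilde S_M\|\,|\tilde S_M|$. By \eqref{eq:budget} and
$(1-2\eps)^2<1-3\eps$, the operators $S_M$ satisfy the assumptions of
Proposition~\ref{prop:hide} with $a_M=\tau$ and $\tilde a_M=\tau(1+\eta)$. Denote
the resulting densities by $L_M^\pm$.

Under the measure with density $L_M^\pm$, the noise has covariance
$I+\tilde S_M$. This operator preserves each summand of $\cH$, so the modes
remain independent. Comparing \eqref{eq:imitate} with \eqref{eq:cov}, we see that
for every bounded measurable function $\chi$ of the data \eqref{eq:data},
\begin{equation}\label{eq:exact}
\E_\theta[L_M^\pm\chi]=\E_{\theta e^{\pm\delta_M}}[\chi].
\end{equation}

\smallskip\noindent
\emph{Step 2: averaging over the parameter.} Give $\cX=C[0,T]^{\bN}$ the metric
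$\rho(\mathbf x,\mathbf x')=\sum_k2^{-k}\min(1,\|\mathbf x_k-\mathbf x'_k\|_\infty)$.
Let $\Pi_M\mathbf x$ be the piecewise linear interpolation of the first $N_M$
coordinates on the $M$-th grid, with the other coordinates set to zero. Then
$\Pi_M\mathbf x\to\mathbf x$ for every $\mathbf x$. On $\bR\times\cX$ consider the
finite measure
$\mathbf P(\mathrm dy,\mathrm d\mathbf x)=\one_\cY(y)\dif y\,\bP_{e^y}(\mathrm d\mathbf x)$.
For fixed $M_0$ let
\[
\cA=\big\{(y,\mathbf x):\ e^{y-\delta_M}<\widehat\theta_M(\mathbf x)<e^{y+\delta_M}
\text{ for all }M\ge M_0\big\}.
\]
We claim that $\mathbf P(\cA)=0$.

Let $\varphi:\bR\times\cX\to[0,1]$ be Lipschitz, and define
\begin{gather*}
\chi_M^\pm(y,\mathbf x)=\varphi(y,\Pi_M\mathbf x)\,
\one\big\{\pm(\widehat\theta_M(\mathbf x)-e^y)\ge0\big\},\qquad
g_M^\pm(y)=\E_{e^y}\chi_M^\pm(y,X),\\
\omega_K(\mathbf x)=\min\Big(1,\ \mathrm{Lip}(\varphi)
\sup_{M\ge m_K}\big(\delta_M+\rho(\mathbf x,\Pi_M\mathbf x)\big)\Big).
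\end{gather*}
The function $\chi_M^\pm(y,\cdot)$ depends only on the data, and $\omega_K\to0$
pointwise. Let $M\ge m_K\ge M_0$. If the indicator in
$\chi_M^\pm(y\pm\delta_M,\mathbf x)$ equals one, then $(y,\mathbf x)\notin\cA$.
Therefore
\[
\chi_M^\pm(y\pm\delta_M,\mathbf x)\le|\varphi-\one_\cA|(y,\mathbf x)+\omega_K(\mathbf x).
\]
The right-hand side is bounded and does not depend on $M$. So \eqref{eq:exact}
and Proposition~\ref{prop:hide} give, for each $y\in\cY$,
\[
\limsup_{K\to\infty}\sum_M\pi_K(M)\,g_M^\pm(y\pm\delta_M)
\le\E_{e^y}|\varphi-\one_\cA|(y,X).
\]
Integrate over $\cY$ and apply the reverse Fatou lemma. Removing the shift
$\pm\delta_M$ changes each integral by at most $\delta_M$. Thus
\[
\limsup_{K\to\infty}\sum_M\pi_K(M)\int_\cY(g_M^++g_M^-)\dif y
\le2\int|\varphi-\one_\cA|\dif\mathbf P .
\]
On the other hand, $\chi_M^++\chi_M^-\ge\varphi-\omega_K$, so the left-hand side
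is at least $\int\varphi\dif\mathbf P$. Hence
$\mathbf P(\cA)\le3\int|\varphi-\one_\cA|\dif\mathbf P$. For a finite Borel measure
on a metric space, every indicator is an $L^1$ limit of such functions $\varphi$.
This proves the claim.

Since $M_0$ is arbitrary, for almost every $y\in\cY$ the limit superior in the
theorem is almost surely at least $(1-2\eps)(1-\eps)$. It remains to take the
union over the intervals $\cY$ and let $\eps\to0$ along a sequence.
\end{proof}

\begin{remark}
A constant estimator shows that the exceptional null set is needed. The
discretized MLE of \cite{CDVK20} does not use $\sigma$. The case (S1) with
$N=\infty$ therefore applies to it, and to every modification of it that does not
use $\sigma$, whatever the number of modes.
\end{remark}

\section{Asymptotic properties of a weighted estimator and of the MLE}
\label{sec:upper}

It is convenient to hold the number of modes constant on short blocks. Let
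$m'_j=\lceil\exp(j/\log j)\rceil$, $j\ge3$. For $M\in[m'_j,m'_{j+1})$, replace
$N_M$ by its minimum over this block under (S0), and by
$\lfloor(m_j')^{\alpha'}\rfloor$ under (S1). We call the result the \emph{reduced}
number of modes. Since $m'_{j+1}/m'_j\le1+C/\log j$, the reduction preserves the
sampling scheme, with a smaller $\alpha'$ under (S1). It does not change $r_M$.

The estimator uses the reduced number of modes and is built in three steps.
\begin{enumerate}[(1)]
\item Let $\cK$ be the set of $k$ with
$\mu_kT/M\in[\frac13\min(\kappa,1),\frac12\min(\kappa,1)]$, and let
\[
\Phi(\vartheta)=\sum_{k\in\cK}\mu_k\sum_{i=2}^MX_k(t_{i-2})
\big(X_k(t_i)-e^{-\vartheta\mu_kT/M}X_k(t_{i-1})\big).
\]
If $\Phi$ is strictly increasing and has a positive zero, call this zero
$\bar\theta$. Otherwise put $\bar\theta=1$.
\item Under (S0) put $\widehat v=v$. Under (S1) let $\widehat v$ be the average
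of $2\mu_kX_k(t_i)^2$ over $N/2<k\le N$ and $1\le i\le M$.
\item Take $\eta=\eta_M$. Write $\Psi(\vartheta)$ and $J(\vartheta)$ for $\Psi$
and $J$ computed with $\vartheta$ in place of $\theta$. Write $\widehat\Psi$ when,
in addition, $\widehat v$ replaces $v$. Define
\[
\theta_M^*=\bar\theta\exp\big(\widehat\Psi(\bar\theta)/J(\bar\theta)\big).
\]
\end{enumerate}

For comparison, suppose that $N_M<\infty$ and that $v$ is known, as is automatic
under (S0). Let $\theta_M^{\rm ML}$ maximize the exact likelihood of the
unreduced data \eqref{eq:data} over a compact subinterval of $(0,\infty)$ that
has $\theta$ in its interior. The following expansion is proved in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:expand}
Almost surely, $\log(\theta_M^*/\theta)=\Psi(\theta)/J+o(n^{-1/2})$ with
$\eta=\eta_M$. The same expansion holds for $\theta_M^{\rm ML}$ with $\eta=0$.
\end{lemma}

\begin{lemma}\label{lem:env}
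For the reduced number of modes and either choice of $\eta$, almost surely,
\[
|\bI(A_M)|\le(1+o(1))\sqrt{2\ell_1B_2},\qquad
|\bI(D_M)|\le(1+o(1))\sqrt{2\ell_2B_1}+O(\sqrt{B_0}).
\]
\end{lemma}

\begin{proof}
The operator norms are bounded and $B_1,B_2\ge cn/\ell_1^2$. So the first bound
follows from \eqref{eq:tail} with $y=(1+\eps)\sqrt{2\ell_1}$ and the
Borel--Cantelli lemma. In the same way,
$|\bI(D_{m'_j})|\le(1+o(1))\sqrt{2\log j}\,|D_{m'_j}|$. For $M$ in the $j$-th
block we have $\log j\simeq\ell_2$, and \eqref{eq:slow} gives
$|D_{m'_j}|\le\sqrt{B_1}+C\sqrt{B_0}/\log j$.

By \eqref{eq:slow} and \eqref{eq:hyper}, the sum of $|\bI(D_{M+1}-D_M)|$ over
consecutive pairs in the block has $L^p$ norm at most $Cp\sqrt{B_0}/\log j$. Take
$p=2\log j$. By Markov's inequality, the sum exceeds $2eC\sqrt{B_0}$ with
probability at most $j^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

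\begin{theorem}\label{th:upper}
Assume \emph{(S0)} or \emph{(S1)}. For all $\theta,\sigma>0$,
\[
\limsup_{M\to\infty}\frac{|\theta_M^*-\theta|}{\theta\,r_M(\theta)}\le1,
\qquad\text{almost surely}.
\]
For each $v$, equality holds for Lebesgue almost every $\theta$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:env} and \eqref{eq:match} give $|\Psi(\theta)|\le(1+o(1))r_MJ$.
Since $n^{-1/2}=o(r_M)$, the inequality follows from Lemma~\ref{lem:expand}. The
equality follows from Theorem~\ref{th:lower}.
\end{proof}

\begin{theorem}\label{th:mle}
Assume \emph{(S0)}, or assume \emph{(S1)} with $N_M<\infty$ and $v$ known. Then,
almost surely,
\[
\limsup_{M\to\infty}\sqrt{\frac n{\log M}}\,
\frac{|\theta_M^{\rm ML}-\theta|}\theta=\frac1{H_0}\sqrt{\frac{2H_1}\Upsilon}.
\]
Consequently, $\limsup_M|\theta_M^{\rm ML}-\theta|/(\theta r_M)$ is infinite if
$d\le2\beta$, and equals $\sqrt{H_1H_{-1}}/H_0>1$ if $d>2\beta$.
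\end{theorem}

\begin{proof}
Take $\eta=0$, so that $|W_M|^2=J\simeq\Upsilon H_0n$ for both the original and
the reduced number of modes. The reduction therefore changes $D_M$ by an operator
$S$ with $|S|^2=o(n)$ and $\|S\|\le C$. By \eqref{eq:tail} and
Lemma~\ref{lem:env}, $\bI(D_M)=o(\sqrt{n\ell_1})$ almost surely. In view of
Lemmas~\ref{lem:sums} and~\ref{lem:expand}, it remains to show that
$\limsup_M|\bI(A_M)|/\sqrt{2\ell_1B_2}=1$. The upper bound follows from
\eqref{eq:tail}, as before.

For the lower bound, apply Proposition~\ref{prop:hide} to $S_M=\tilde a_MA_M$,
where $\tilde a_M>0$ and $|S_M|^2=2(1-3\eps)\ell_1$. Let
$F_M=\{\bI(S_M)<(1-\eps)|S_M|^2\}$. By \eqref{eq:mgf},
\[
\E[L_M\one_{F_M}]\le e^{\eps(1-\eps)|S_M|^2}\,\E[L_Me^{-\eps\bI(S_M)}]
=e^{-\eps^2|S_M|^2/2+o(1)}\to0 .
\]
For $F=\bigcap_{M\ge M_0}F_M$ we get $\bP(F)=\lim_K\E[\bar L_K\one_F]=0$. Thus,
almost surely, $\bI(A_M)\ge(1-\eps)\sqrt{2(1-3\eps)\ell_1B_2}$ infinitely often.
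Now let $\eps\to0$.

The last assertion follows from \eqref{eq:rate}. The Cauchy--Schwarz inequality
$H_0^2\le H_1H_{-1}$ is strict because $b$ is not constant.
\end{proof}

\begin{remark}
Along the nested grids $M=2^j$, Lemma~\ref{lem:expand} and \eqref{eq:tail} give
$\theta_M^{\rm ML}-\theta=O(\sqrt{\ell_2/n})=o(r_M)$ almost surely. The loss in
Theorems~\ref{th:lower} and~\ref{th:mle} is thus a property of the full sequence
of uniform grids.
\end{remark}

\subsection{Nonlinear equations sampled in the physical domain}
\label{sec:physical}

Consider, on $(0,\pi)$ with Dirichlet boundary conditions and space-time white
noise,
\begin{equation}\label{eq:rd}
\dif U=\big(\theta U_{xx}+f(U)\big)\dif t+\sigma\sum_kh_k\dif w_k,
\qquad U(0)=U_0\in H^2\cap H^1_0 .
\end{equation}
We assume that $U_0$ is deterministic, that $f$ is locally Lipschitz, and that
\eqref{eq:rd} has a continuous mild solution on $[0,T]\times[0,\pi]$ for all
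$\theta,\sigma>0$. The data are now
\[
U\big(t_i,\,j\pi/(N+1)\big),\qquad 0\le i\le M,\quad 1\le j\le N,
\]
where $N=N_M\ge M^{\alpha'}$ for some $\alpha'>1/2$. With $d=\beta=\varpi=\iota=1$
we have $\Xi=\frac{13}{21}\mathrm B(\frac14,\frac12)$, where $\mathrm B$ is the
beta function, and \eqref{eq:rate} becomes
\[
r_M=c_*(\theta T)^{1/4}M^{-3/4}\ell_1^{3/8}\ell_2^{1/8},\qquad
c_*=\Big(\frac{64\sqrt2}{18^{3/4}\,\Xi}\Big)^{1/2}=1.786\ldots
\]

\begin{theorem}\label{th:physical}
Under these assumptions, fix $f$, $U_0$ and $v=\sigma^2/\theta$. Every sequence
of estimators based on the above data satisfies
$\limsup_M|\widehat\theta_M-\theta|/(\theta r_M)\ge1$ almost surely, for Lebesgue
almost every $\theta$. There is a sequence of estimators, requiring no knowledge
of $\sigma$, $f$ or $U_0$, for which this limit superior is almost surely at most
one for all $\theta,\sigma>0$.
\end{theorem}

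\begin{proof}
\emph{Reduction to $f=0$ and $U_0=0$.} Suppose first that $f$ is bounded and
Lipschitz. Then $U-U_0$ solves the linear equation with zero initial value and
the additional drift $\theta U_0''+f(U)$, which is bounded in $L^2(0,\pi)$. By
Girsanov's theorem \cite[Chapter~10]{DPZ14}, the law of $U-U_0$ is absolutely
continuous with respect to the law of the linear solution. For general $f$, on
the event $\{\sup|U|<R\}$ the solution coincides with the one obtained by
truncating $f$ outside $[-R,R]$. Letting $R\to\infty$ gives the same absolute
continuity. Both assertions say that certain events are null, and $U-U_0$ is
observed on the grid. So it suffices to treat the linear case.

\emph{Lower bound.} A continuous function is recovered from its sine coefficients
by Fej\'er summation. Hence Theorem~\ref{th:lower} applies, under (S1) with all
modes observed.

\emph{Upper bound.} The discrete sine transform of the data gives, for $k\le N$,
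the values $Y_k(t_i)$ of
\[
Y_k=X_k+\zeta_k,\qquad
\zeta_k=\sum_{l\ge1}\big(X_{2l(N+1)+k}-X_{2l(N+1)-k}\big).
\]
The processes $X_1,\dots,X_N,\zeta_1,\dots,\zeta_N$ are independent. Every mode
entering $\zeta_k$ has $x\ge cM^{2\alpha'-1}$. So the covariance matrix of
$(\zeta_k(t_i))_{i=1}^M$ is $v\,a_k(I+O(e^{-M^c}))$ in operator norm, with the
known number
\[
a_k=\frac12\sum_{l\ge1}\sum_\pm\big(2l(N+1)\pm k\big)^{-2}\le CN^{-2}.
\]
Let $\mathsf T_k$ be the matrix that maps $(X_k(t_i))_i$ to $\xi_k^\vartheta$. We
compute $\theta_M^*$ from $Y_k$ in place of $X_k$, with two changes. In
$\widehat v$ we average $Y_k(t_i)^2/((2\mu_k)^{-1}+a_k)$. From $\Psi(\vartheta)$ we
subtract $\frac12\sum_kva_k\tr(\mathsf T_k^\top\sC_k[\phi]\mathsf T_k)$, computed at
$\vartheta$; this quantity does not depend on $v$.

The covariance matrix of $\sqrt{\mu_k}\,(\zeta_k(t_i))_i$ is bounded and is
diagonal up to $O(e^{-M^c})$, and $\Phi$ contains only products at distinct
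times. Hence the proof of \eqref{eq:pilot} below applies unchanged.

Next, $\mathsf T_k$ and its derivative in $\log\vartheta$ have squared norms at
most $CM(1+x_k)$. The difference between the new and the old $\Psi(\vartheta)$ has
mean $O(1)$. Its centered part consists of the cross terms in $X_k,\zeta_k$ and
the centered quadratic terms in $\zeta_k$. This part and its derivative have
variance at most
\[
C\sum_kMe^{-cx_k}\cdot M/N^2\le CnM^{1-2\alpha'}.
\]
By \eqref{eq:unif}, the difference is almost surely $O(\sqrt nM^{-c})$, locally
uniformly in $\vartheta$. Therefore \eqref{eq:onestep} and Lemma~\ref{lem:expand}
remain valid, and the proof of Theorem~\ref{th:upper} applies.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
Poisson summation gives
\[
P=\sum_{l\in\bZ}e^{-|l|x}\cos lz=\sum_{l\in\bZ}\frac{2x}{x^2+(z+2\pi l)^2},
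\]
which is the first identity in \eqref{eq:q}. Let
$s_1=x\partial_x\log P=x(\coth x-P)$, so that $s=s_1+\iota-1$. Differentiating the
series for $P/(2x)$ gives $\sum_lq^2=(1-s_1)/(xP)=1-\cL/P$. The bound on $q$
follows from $P\ge\tanh(x/2)$. For $x\le1$ and $|z|\le\pi$, we have
$\cL/\sinh x\ge c$ and $\cosh x-\cos z\ge c(x^2+z^2)$. For $x\ge1$, we have
$b\ge\cL(1)\tanh\frac12$. This proves the bound on $b$.

Termwise differentiation of $s_1=2x\sum_{l\ge1}(e^{-2lx}-e^{-lx}\cos lz)$ gives
\[
|(x\partial_x)^is_1|\le C(1+x)^{i+1}e^{-x}.
\]
Thus $(x\partial_x)^i\log b=(x\partial_x)^i\log\cL-(x\partial_x)^{i-1}s_1$ is
bounded for $i=1,2$. The derivatives of $y\mapsto(1+\eta e^y)^{-1}$ are bounded
uniformly in $\eta$, and \eqref{eq:phi} follows.

For \eqref{eq:phiq}, put $\partial=x\partial_x+z\partial_z$ and
$\varrho^2=x^2+z^2$. Then
\[
q=\frac{2x}{\sinh x}\,\frac{\cosh x-\cos z}{\varrho^2},\qquad
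s_1q=\frac{2x^2}{\sinh^2x}\,\frac{1-\cosh x\cos z}{\varrho^2}.
\]
Both $g=\cosh x-\cos z$ and $g=1-\cosh x\cos z$ vanish to second order at the
origin and satisfy $|g|+|\partial g|\le Ce^x\varrho^2/(1+\varrho)$. Hence
\[
q+|\partial q|\le\frac{C(1+x)^2}{1+|z|},\qquad
|\partial(s_1q)|\le\frac{C(1+x)^3e^{-x}}{1+|z|}.
\]
Since $b/q=\cL\varrho^2/(2x)$, the function $\partial\log(b/q)$ is bounded. Now
\eqref{eq:phiq} follows from $|\eta\partial_\eta\phi|\le|\phi|$ and
\[
\partial(\phi q)=\frac{\partial(sq)}{1+\eta b}
-\frac{\eta b\,s}{(1+\eta b)^2}\big(\partial q+q\,\partial\log(b/q)\big).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:innov}]
Let $\mathsf L$ be the lower shift matrix, $x=x_k$, $y=\vartheta\mu_kT/M$, and
$a(x)=x^{\iota-1}(1-e^{-2x})$. Then
\[
\Gamma_k(\vartheta,\theta)
=\sqrt{\tfrac{a(x)}{a(y)}}\,(I-e^{-y}\mathsf L)(I-e^{-x}\mathsf L)^{-1}
=\sqrt{\tfrac{a(x)}{a(y)}}
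\Big(I+(e^{-x}-e^{-y})\mathsf L(I-e^{-x}\mathsf L)^{-1}\Big).
\]
We have $\|(I-e^{-x}\mathsf L)^{-1}\|\le(1-e^{-x})^{-1}$. For $i=1,2,3$, also
$|(y\partial_y)^ie^{-y}|\le Cye^{-y/2}$ and $|(y\partial_y)^i\log a(y)|\le Ce^{-y}$.
Since $y/x$ stays in a compact subset of $(0,\infty)$, the derivative bounds
follow.

The covariance in \eqref{eq:cov} is $\Gamma\Gamma^\top$ with
$\Gamma=\Gamma_k(\theta,\theta e^\tau)$. Define $\Gamma_\circ$ by the same formula
with the cyclic shift in place of $\mathsf L$. Both matrices are within
$C|\tau|e^{-cx}$ of $I$ in operator norm. By the resolvent identity, their
difference has rank at most one. So
$\Gamma\Gamma^\top-\Gamma_\circ\Gamma_\circ^\top$ has rank at most two and norm at
most $C|\tau|e^{-cx}$. Finally, $P=(1-e^{-2x})/|1-e^{-x+\mathrm iz}|^2$. Hence the
circulant matrix $\Gamma_\circ\Gamma_\circ^\top$ has the eigenvalues
\[
e^{(\iota-1)\tau}\frac{P(xe^\tau,z_j)}{P(x,z_j)}
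=\exp\int_0^\tau s(xe^t,z_j)\dif t=1+\tau s(x,z_j)+O(\tau^2e^{-cx}),
\]
where we used \eqref{eq:phi} with $\eta=0$. This proves \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alias}]
Integrating over each sampling interval and summing the geometric series gives
$V_kf_j=\sum_{p\equiv j\ (\mathrm{mod}\ M)}c_{k,p}\,e_{k,p}$, where
\[
|c_{k,p}|^2=\frac{2x_k}{1-e^{-2x_k}}\,
\frac{|1-e^{-x_k+\mathrm iz_p}|^2}{x_k^2+z_p^2}=q(x_k,z_p).
\]
In the $k$-th summand, the $(p,p')$ entry of $W_M$ is therefore
$\phi(x_k,z_p)c_{k,p}\overline{c_{k,p'}}$ if $M$ divides $p-p'$, and zero
otherwise. The entries of $D_M$ are $(\phi q)(x_k,z_p)$. They are real and even in
$p$, so $D_M$ is real and symmetric. Now \eqref{eq:q} gives
$V_k^*D_MV_k=\sC_k[\phi(1-b)]$ and $|D_M|^2=B_1$. Diagonal and off-diagonal
matrices are orthogonal, and the identities for $A_M$ follow by subtraction. Both
$W_M$ and $D_M$ have operator norm at most $\sup|\phi|\le C$, and trace norm at
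most $\sum_{k,j}|\phi(x_k,z_j)|\le Cn$.

Put $h=M'/\gcd(M,M')$. If both $A_M$ and $A_{M'}$ have a nonzero $(p,p')$ entry,
then $|p-p'|\ge Mh$. Thus $|z_p|\ge\pi h$ or $|z_{p'}|\ge\pi h$. By
Lemma~\ref{lem:elem}, the squared moduli of these entries of $A_M$ sum to at most
\[
2\sum_{k,j}\phi(x_k,z_j)^2\sum_{p\equiv j,\ |z_p|\ge\pi h}q(x_k,z_p)\le Cn_M/h .
\]
Since $|A_{M'}|^2\le Cn_{M'}$, the Cauchy--Schwarz inequality gives
\eqref{eq:gcd}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
\emph{From sums to integrals.} Let $g$ be one of $g_0=e^{-x}(1+\eta b)^{-2}$,
$g_1=\phi^2(1-b)$ and $g_2=\phi^2b$. Then $|g|+|x\partial_xg|\le Ce^{-x/2}$,
uniformly in $\eta$. For fixed $x$, the function $g$ is rational in $\cos z$ with
bounded degree, so it has boundedly many intervals of monotonicity in a period.
Hence its sum over the points of spacing $2\pi/M$ in one period equals
$M\langle g\rangle+O(e^{-x/2})$. This holds for non-integer $M$ as well.

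Define $\bar x\in(0,\infty]$ by $N=2\Upsilon M^\alpha\bar x^\alpha$. By
\eqref{eq:weyl}, $\bar x\to\theta\kappa$, and for some $\alpha_0\in(0,\alpha)$,
\[
\#\{k\le N:x_k\le x\}=2\Upsilon M^\alpha\min(x,\bar x)^\alpha+O((Mx)^{\alpha_0}).
\]
The remainder vanishes for $x>\max(\bar x,x_N)$. Integration by parts now gives
\begin{equation}\label{eq:riemann}
\frac12\sum_{k,j}g(x_k,z_j)=\Upsilon n\big(\mathcal I[g]+O(M^{-c})\big),\qquad
\mathcal I[g]=\frac\alpha{2\pi}\int_0^{\bar x}\!\int_{-\pi}^\pi
g\,x^{\alpha-1}\dif z\dif x .
\end{equation}
This proves the assertions for $\eta=0$. The two-sided bounds follow because
$|s|/(1+\eta)\le|\phi|\le|s|$. The lower bound on $b$ yields
\begin{equation}\label{eq:g0}
\mathcal I[g_1]\le C\mathcal I[g_0]
\le C\int_0^1\frac{\varrho^\alpha\dif\varrho}{(1+\eta\varrho^2)^2}
+\frac C{(1+\eta)^2}\le\frac{CB_0}n .
\end{equation}

\emph{The integrals as $\eta\to\infty$.} Write $x=\varrho\cos t$ and
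$z=\varrho\sin t$. As $\varrho\to0$, uniformly in $t$,
\[
b=(1+o(1))\varrho^2/6,\qquad s=\iota-2\cos^2t+o(1).
\]
For each fixed $\varrho_0>0$, the region $\varrho>\varrho_0$ contributes
$O(\eta^{-2})$ to $\mathcal I[g_1]$ and $\mathcal I[g_2]$. In the remaining region
substitute $y=\eta\varrho^2/6$, so that
$\varrho^\alpha\dif\varrho=\frac12(6/\eta)^\nu y^{\nu-1}\dif y$. If $\alpha<1$,
then
\[
\int_0^\infty\frac{y^{\nu-1}\dif y}{(1+y)^2}=\frac{(1-\nu)\pi}{\sin\pi\nu},\qquad
\int_0^\infty\frac{y^{\nu}\dif y}{(1+y)^2}=\frac{\nu\pi}{\sin\pi\nu}.
\]
Letting $\eta\to\infty$ and then $\varrho_0\to0$, we obtain
\[
\mathcal I[g_1]\simeq(1-\nu)H\eta^{-\nu},\qquad
\eta\,\mathcal I[g_2]\simeq\nu H\eta^{-\nu}.
\]
If $\alpha=1$, the same substitution gives
$\eta^2\mathcal I[g_2]\simeq H\log\eta$. If $\alpha>1$, then
$\eta^2\mathcal I[g_2]\to H$ by dominated convergence.

Now insert $\eta=\eta_M$ and $r_M$ from \eqref{eq:rate}. The remainder in
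\eqref{eq:riemann} is negligible because $\eta\le C\ell_1$. In all three cases we
get $r_M^2(1+\eta)^2B_2\simeq2\ell_1$, and hence
\[
r_M\sqrt{2\ell_1B_2}\simeq r_M^2(1+\eta)B_2\simeq2\ell_1/\eta .
\]
If $\alpha<1$, then $r_M\sqrt{2\ell_2B_1}\simeq r_M^2B_1\simeq2\ell_2$ and
$r_M^2B_0=O(\ell_2)$. If $\alpha\ge1$, then \eqref{eq:g0} gives
$r_M^2B_1\le Cr_M^2B_0=O(\ell_2^{1/2})$, while $\ell_1/\eta=\ell_2^{3/2}$. Since
$J=B_1+(1+\eta)B_2$, both \eqref{eq:budget} and \eqref{eq:match} follow.

\emph{Proof of \eqref{eq:slow}.} Regard the entries $(\phi q)(x_k,z_p)$ of $D_M$
as functions of a real variable $M$. Both $x_k$ and $z_p$ are proportional to
$1/M$, and $|M\partial_M\eta|\le C\eta$. Apply \eqref{eq:phiq} and sum over the
periods in $z$, using $\sum_l(1+|l|)^{-2}<\infty$. With \eqref{eq:riemann} and
\eqref{eq:g0}, this gives
\[
M^2|\partial_MD_M|^2\le C\sum_{k\le N}\sum_{p\in\bZ}
\frac{g_0(x_k,z_p)}{(1+|z_p|)^2}\le Cn\big(\mathcal I[g_0]+M^{-c}\big)\le CB_0 .
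\]
It remains to integrate from $M$ to $M+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
\emph{The preliminary estimators.} Put $\tau_M=n^{-1/2}M^{1/8}$. We show that,
almost surely for large $M$,
\begin{equation}\label{eq:pilot}
|\log(\bar\theta/\theta)|\le\tau_M,\qquad |\widehat v/v-1|\le n^{-1/2}M^{-c}.
\end{equation}
When $x_k\ge c$, the covariance matrix of $\sqrt{\mu_k}(X_k(t_i))_i$ has bounded
norm. For $k\in\cK$, the sum $\mu_k\sum_iX_k(t_{i-2})X_k(t_{i-1})$ thus has
variance $O(M)$, and its mean is at least $cM$. By \eqref{eq:unif}, all these sums
are eventually positive, so $\Phi$ is strictly increasing. The set $\cK$ has of
order $M^\alpha$ elements. Hence $\pm\E\Phi(\theta e^{\pm\tau_M})\ge cn\tau_M$, and
the variances are $O(n)$. Another use of \eqref{eq:unif} gives the first bound.
Under (S1), $\widehat v$ has bias $O(e^{-M^c})$ and variance
$O(1/(NM))=O(n^{-1}M^{-c})$. This gives the second bound.

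\emph{The one-step correction.} Let $\vartheta=\theta e^{-\tau}$ with
$|\tau|\le\tau_M$. By \eqref{eq:cov}, applied at $\vartheta$, and by
\eqref{eq:phi},
\[
\E_\theta\Psi(\vartheta)=\tau J(\vartheta)+O\big(n|\tau|M^{-1/2}+n\tau^2\big)
=\tau J(\vartheta)+O(\sqrt nM^{-1/4}).
\]
The statistic $\Psi(\vartheta)$ is, up to a constant, a quadratic form in the
vectors $\xi_k^\theta$. By Lemma~\ref{lem:innov} and \eqref{eq:phi}, the first two
derivatives of its $k$-th matrix in $\log\vartheta$ have norm at most
$Ce^{-cx_k}$. So the first two derivatives of $\Psi-\E_\theta\Psi$ have variance
$O(n)$. By \eqref{eq:unif}, the first derivative is $O(\sqrt nM^{1/8})$, uniformly
near $\theta$. Replacing $v$ by $\widehat v$ multiplies a quadratic form of size
$O(n)$ by $v/\widehat v$. Altogether, almost surely,
\begin{equation}\label{eq:onestep}
\widehat\Psi(\bar\theta)
=\Psi(\theta)+J(\bar\theta)\log(\theta/\bar\theta)+O(\sqrt nM^{-c}).
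\end{equation}
Also $J(\bar\theta)=J+O(n\tau_M)$, $J\ge cn/\ell_1^2$, and
$\Psi(\theta)=O(\sqrt nM^{1/8})$. Dividing \eqref{eq:onestep} by $J(\bar\theta)$
proves the expansion of $\theta_M^*$.

\emph{The MLE.} Take $\eta=0$. With $\Gamma_k=\Gamma_k(\theta e^\tau,\theta)$, the
log-likelihood ratio is
\[
\Lambda(\tau)=\sum_{k\le N}\Big(\log\det\Gamma_k
-\tfrac12(\xi_k^\theta)^\top(\Gamma_k^\top\Gamma_k-I)\xi_k^\theta\Big).
\]
By Lemma~\ref{lem:innov}, $\E\Lambda'''=O(n)$ on the compact range of $\tau$, and
the first three derivatives of $\Lambda-\E\Lambda$ have variance $O(n)$. By
\eqref{eq:unif}, the first two are almost surely $o(\sqrt nM^{1/8})$, uniformly in
$\tau$.

The quantity $-\E\Lambda(\tau)$ is a sum of conditional Kullback--Leibler
divergences. Keeping only the part due to the conditional means, and only
$k\in\cK$, we find
\[
-\E\Lambda(\tau)\ge c\sum_{k\in\cK}\sum_i
\big(e^{-x_k}-e^{-x_ke^\tau}\big)^2\mu_k\,\E X_k(t_{i-1})^2\ge cn\tau^2 .
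\]
The maximizer $\widehat\tau$ satisfies $\Lambda(\widehat\tau)\ge\Lambda(0)=0$.
Hence, eventually, $|\widehat\tau|\le\tau_M$ and $\Lambda'(\widehat\tau)=0$.

By \eqref{eq:cov}, the score $\Lambda'(0)$ is given by \eqref{eq:Psi} with
$\sC_k[s]+R_k'(0)$ in place of $\sC_k[\phi]$, and $\sum_k|R_k'(0)|^2\le Cn/M$.
Therefore $\Lambda'(0)=\Psi(\theta)+O(\sqrt nM^{-1/4})$ almost surely, and
$-\E\Lambda''(0)=\E\Lambda'(0)^2=J(1+O(M^{-1/2}))$. It follows that
$\Lambda''(\tau)=-J(1+O(M^{-1/4}))$ for $|\tau|\le\tau_M$. The mean value theorem
now gives $\widehat\tau=\Psi(\theta)/J+o(n^{-1/2})$.
\end{proof}

\section{Elements of the second Wiener chaos}\label{app:chaos}

We refer to \cite{Jan97} for background. Let $w$ be an isonormal process on $\cH$.
For a symmetric Hilbert--Schmidt operator $S$ with eigenvalues $\varsigma_i$ and
orthonormal eigenvectors $g_i$, put
\[
\bI(S)=\frac12\sum_i\varsigma_i\big(w(g_i)^2-1\big).
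\]
The map $\bI$ is linear, and $\E[\bI(S)\bI(S')]=(S,S')$.

If $\|S\|\le\frac12$, then
$\log\E e^{\bI(S)}=-\frac12\sum_i(\log(1-\varsigma_i)+\varsigma_i)$, and so
\begin{equation}\label{eq:mgf}
\big|\log\E e^{\bI(S)}-\tfrac12|S|^2\big|\le\|S\|\,|S|^2 .
\end{equation}
Under the probability measure with density proportional to $e^{\bI(S)}$, the
process $w$ is centered Gaussian with covariance operator $(I-S)^{-1}$. If
$|S|\le a$ and $0<y\le a/(2\|S\|)$, then \eqref{eq:mgf} for $\pm yS/a$ and
Markov's inequality give
\begin{equation}\label{eq:tail}
\bP\big(|\bI(S)|>ya\big)\le2\exp\big(-y^2/2+y^3\|S\|/a\big).
\end{equation}
Hypercontractivity \cite[Theorem~5.10]{Jan97} states that
\begin{equation}\label{eq:hyper}
\|\bI(S)\|_{L^p}\le(p-1)|S|,\qquad p\ge2 .
\end{equation}

Finally, let $Y_M(\tau)$ be centered Gaussian quadratic forms that are
continuously differentiable in $\tau$ on a fixed compact interval. Suppose that
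$Y_M(\tau)$ and $Y_M'(\tau)$ have variance at most $a_M^2$. Then, for every
$\delta>0$,
\begin{equation}\label{eq:unif}
\sup_\tau|Y_M(\tau)|=o(a_MM^\delta),\qquad\text{almost surely}.
\end{equation}
Indeed, $\sup|Y_M|\le|Y_M(\tau_0)|+\int|Y_M'|$, which has $L^p$ norm at most
$Cpa_M$ by \eqref{eq:hyper}. Markov's inequality with large $p$ and the
Borel--Cantelli lemma give \eqref{eq:unif}. The same argument covers a maximum
over polynomially many such families.

\end{document}
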